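# On the Limits of Order-Free Encodings in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the combined cost of grounding and solving that hold for every *order-free* encoding of a problem, that is, every encoding whose comparisons between terms use only $=$ and $\neq$. Encodings may use auxiliary predicates, negation, recursion, function symbols, and aggregates, provided that recursive aggregates are convex. Grounding follows Kaminski and Schaub's account of *gringo*. Solving is modeled by resolution over rule, aggregate, and loop nogoods. In this model, we obtain a dichotomy for finite-domain constraint satisfaction problems. A problem of bounded width has an order-free encoding that the grounder decides by itself in polynomial time. For any other problem, every order-free encoding has worst-case cost $2^{\Omega(n^{1/3})}$ on inputs with $n$ constants. Without function symbols, the bound is $2^{\Omega(n)}$, which is optimal. The bounds use no complexity-theoretic assumption and apply to 3-colorability and to linear equations modulo a prime.

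## 1 Introduction

Answer Set Programming (ASP) divides the work on a search problem among three parties. A modeler writes an encoding, a grounder instantiates it for the given facts, and a solver searches for stable models of the result. When this takes too long, the usual remedy is a better encoding.

For example, the following program encodes 3-colorability:

$$
\begin{aligned}
&\mathit{hue}(1)\quad \mathit{hue}(2)\quad \mathit{hue}(3)\\
&\mathit{node}(X)\leftarrow \mathit{edge}(X,Y)\qquad \mathit{node}(Y)\leftarrow \mathit{edge}(X,Y)\\
&\mathit{col}(X,C)\leftarrow \mathit{node}(X)\wedge \mathit{hue}(C)\wedge\neg\mathit{other}(X,C)\\
&\mathit{other}(X,C)\leftarrow \mathit{col}(X,C')\wedge \mathit{hue}(C)\wedge C\neq C'\\
&\mathit{fail}\leftarrow \mathit{edge}(X,Y)\wedge \mathit{col}(X,C)\wedge \mathit{col}(Y,C)\wedge\neg\mathit{fail}
\end{aligned}
$$

Direct encodings of this kind are known to be hard for resolution (Atserias and Ochremiak 2019). This says little about ASP, because the modeler can react. Redundant rules can shorten refutations exponentially (Järvisalo and Oikarinen 2008). Aggregates let the solver count, and recursion lets it reason about reachability. With function symbols, the grounder can even simulate a Turing machine. We therefore ask whether some problems stay hard however they are encoded.

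An answer requires a description of the rules that a grounder produces from an arbitrary program. Equivalence to the input is too weak a description, since every inconsistent program is equivalent to $\mathit{fail}\leftarrow\neg\mathit{fail}$. Kaminski and Schaub (2023) give an exact one, which covers function symbols and recursive aggregates. We build on it.

The question also requires a restriction. An encoding that compares input constants by $<$ can make the grounder run any polynomial-time algorithm. A superpolynomial lower bound for all such encodings of 3-colorability would thus prove $\mathrm P\neq\mathrm{NP}$. We consider *order-free* encodings, whose comparisons use only $=$ and $\neq$. They may still count, and they may guess a linear order and compute along it. We also require recursive aggregates to be convex, so that solving stays on the first level of the polynomial hierarchy.

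We measure the cost of an unsolvable input by the number of ground rules plus the length of a shortest resolution refutation from rule, aggregate, and loop nogoods. Our main result classifies all finite-domain constraint satisfaction problems in this model. Either the grounder alone can decide the problem in polynomial time, or every encoding as above has worst-case cost $2^{\Omega(n^{1/3})}$. Without function symbols, the latter bound becomes $2^{\Omega(n)}$. The hard side includes linear equations modulo a prime, although they are solvable in polynomial time.

The closest earlier results bound the length of refutations for a specific kind of encoding (Atserias and Ochremiak 2019), or their width and degree for all first-order definable encodings (Grädel et al. 2019). The usual step from width to length fails as soon as an encoding guesses a binary relation. We replace it by a random restriction whose effect does not depend on the number of ground atoms.

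The paper proceeds as follows.

Section 2 fixes the language, the grounding procedure, and the refutation calculus.

Section 3 constructs a solvable and an unsolvable input that look alike to every expression with few constants. We call them twins.

Section 4 shows that grounding turns twin inputs into twin ground programs, unless its output is exponentially large.

Section 5 shows that the twin of a consistent ground program has no short refutation.

Section 6 derives the dichotomy, and Section 7 examines its assumptions. We discuss earlier work in Section 8 and conclude in Section 9. All proofs are in the appendix.

## 2 Foundations

### 2.1 Aggregate programs

We use the language of Kaminski and Schaub (2023). A *program* is a finite set of rules $r$, each with a head atom $H(r)$ and a body $B(r)$. A body is a conjunction of atoms, negated atoms, comparisons of terms, and aggregates $f\{e_1,\dots,e_j\}\prec s$. Here, $f$ is one of $\#\mathrm{count}$, $\#\mathrm{sum}$, $\#\mathrm{sum}^+$, and $\#\mathrm{sum}^-$, the relation $\prec$ is one of $<,\le,>,\ge,=,\neq$, and $s$ is a term. Each *element* $e_i$ has the form $t:c$, where $t$ is a tuple of terms and the *condition* $c$ is a conjunction of atoms. The weight of a ground tuple is its first component if that is an integer, and $0$ otherwise. We assume that integers precede all other ground terms. Choices and integrity constraints are expressed through negation, as in the introduction.

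A variable is *global* if it occurs in its rule outside the aggregate elements. All programs are *safe*: each global variable occurs in a positive body atom, and each other variable of an element occurs in its condition. The *length* of a rule is its number of atom occurrences, including those in conditions. A program is *function-free* if it has no function symbols of positive arity.

An *instance* of a rule results from substituting ground terms for its global variables. An *element instance* of an aggregate $a$ in such an instance results from substituting ground terms for the remaining variables of an element. For a finite set $X$ of ground atoms, we let

$$\mathrm{Tup}(a,X)=\{t\mid t:c\text{ is an element instance of }a\text{ and }c\subseteq X\}.$$

This set is finite by safety. A finite set $W$ of tuples *justifies* $a$ if $f(W)\prec s$ holds, and $X$ satisfies $a$ if $\mathrm{Tup}(a,X)$ justifies $a$.

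Stable models are those of Ferraris (2011), extended to programs with variables as in Kaminski and Schaub (2023). Since conditions contain only atoms, they have a simple description for a finite set $G$ of instances. A set $M\subseteq H(G)$ is stable iff it is a model of $G$ and no proper subset of $M$ is a model of the *reduct* $\{r\in G\mid M\models B(r)\}$.

An aggregate is *recursive* if a predicate in one of its conditions lies in the same strongly connected component of the predicate dependency graph as the head of its rule. A program has *convex recursion* if each recursive aggregate combines $\#\mathrm{count}$, $\#\mathrm{sum}^+$, or $\#\mathrm{sum}^-$ with a relation other than $\neq$. For such an aggregate, every set between two justifying sets is justifying.

### 2.2 Grounding

Let $X$ and $Y$ be finite sets of ground atoms. We write $\mathrm{Inst}^{X,Y}(P)$ for the set of instances of rules in $P$ whose comparisons hold, whose positive body atoms are in $Y$, whose negated atoms are outside $X$, and whose aggregates $a$ all have the following property:

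$$\text{for every }W\subseteq\mathrm{Tup}(a,X)\text{ there is }W'\subseteq\mathrm{Tup}(a,Y)\text{ such that }W\cup W'\text{ justifies }a.\tag{1}$$

This is Kaminski and Schaub's test $Y\models\pi(a)_X$, written in terms of tuples.

Their algorithm splits $P$ into a *refined instantiation sequence* of components $P_1,P_2,\dots$ and selects subprograms $P_i'\subseteq P_i$. We need only that the admissible sequences and the subprograms are determined by $P$ alone. To ground $P$ with a finite set $D$ of facts, the algorithm maintains sets $I$ and $J$ of certain and possible atoms and a set $G$ of instances. Facts precede all rules that use them, so we may start with $I=J=G=D$. For each component $P_i$ in turn, the algorithm performs three steps:

1. Repeat $I:=I\cup H(\mathrm{Inst}^{J,I}(P_i'))$ until nothing changes.
2. Repeat $J:=J\cup H(\mathrm{Inst}^{I,J}(P_i))$ until nothing changes.
3. Add $\mathrm{Inst}^{I,J}(P_i)$ to $G$.

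Its output is $G$, with each aggregate restricted to the element instances whose conditions lie in $J$. We represent this output by the pair $(G,J)$.

**Theorem 1** (Kaminski and Schaub 2023). *Let $P$ be a program and $D$ be a finite set of facts on which the algorithm terminates.*

*Then, $I\subseteq J=H(G)$, and $G$ has the same stable models as $P\cup D$.*

More generally, a *grounding* is a pair $(G,J)$ of a finite set $G$ of instances with true comparisons and a finite set $J$ of atoms that includes their heads and positive body atoms.

### 2.3 Solving

The *propositions* of a grounding $(G,J)$ are

- the atoms that belong to $J$ or occur negated in $G$,
- the aggregates $a$ in $G$ and the pairs $\langle a,t\rangle$ with $t\in\mathrm{Tup}(a,J)$, and
- the bodies in $G$ and the conditions $c\subseteq J$ of element instances of its aggregates.

A finite set $M$ of atoms gives each proposition a truth value, where $\langle a,t\rangle$ is true iff $t\in\mathrm{Tup}(a,M)$. An *entry* $\mathbf Tq$ or $\mathbf Fq$ says that proposition $q$ is true or false, and $\bar e$ is the complement of entry $e$. We read bodies and conditions as sets of entries and omit their comparisons. A *nogood* is a set of entries that must not all hold.

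**Definition 1.** The *initial nogoods* of a grounding $(G,J)$ are the following.

**(N1)** $\{\mathbf TB(r),\mathbf FH(r)\}$ for each $r\in G$.

**(N2)** $\{\mathbf Fc,e_1,\dots,e_j\}$ and all $\{\mathbf Tc,\bar e_i\}$ for each body or condition $c=\{e_1,\dots,e_j\}$.

**(N3)** $\{\mathbf T\langle a,t\rangle,\mathbf Fc_1,\dots,\mathbf Fc_j\}$ and all $\{\mathbf F\langle a,t\rangle,\mathbf Tc_i\}$, where $c_1,\dots,c_j$ are the conditions $c\subseteq J$ for which $t:c$ is an element instance of $a$.

**(N4)** For $W_1\subseteq W_2\subseteq\mathrm{Tup}(a,J)$, the nogood

$$\{e\}\cup\{\mathbf T\langle a,t\rangle\mid t\in W_1\}\cup\{\mathbf F\langle a,t\rangle\mid t\in\mathrm{Tup}(a,J)\setminus W_2\},$$

where $e=\mathbf Ta$ and no set between $W_1$ and $W_2$ justifies $a$, or $e=\mathbf Fa$ and every such set does.

**(N5)** $\{\mathbf Ta,\mathbf Fa'\}$ if $a$ and $a'$ have the same function, relation, and bound, and the same element instances with conditions in $J$.

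**(N6)** Any nogood $N$ containing $\mathbf Th$ for a member $h$ of a set $L$ of atom propositions, provided that each $r\in G$ with $H(r)\in L$ meets one of these conditions:

- $\mathbf FB(r)\in N$,
- a positive body atom of $r$ is in $L$, or
- $r$ has an aggregate $a$ that no subset of $\mathrm{Ext}(a)$ justifies.

Here, $\mathrm{Ext}(a)$ consists of the tuples $t$ of all element instances $t:c$ of $a$ with $c\subseteq J\setminus L$, $\mathbf Fc\notin N$, and $\mathbf F\langle a,t\rangle\notin N$.

A *refutation* is a sequence of nogoods that ends with $\emptyset$. Each member is initial or is the resolvent $(N_1\setminus\{\mathbf Tq\})\cup(N_2\setminus\{\mathbf Fq\})$ of two earlier members.

Definition 1 includes the completion and loop nogoods of Gebser et al. (2012) and adapts the treatment of weight constraints by Gebser et al. (2009). A solver that derives its nogoods only in this way needs at least as many steps as a shortest refutation has members. This holds for all heuristics, restart policies, and deletion strategies.

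**Proposition 2.** *Let $(G,J)$ be a grounding.*

*If it has a refutation, then $G$ has no stable model. The converse holds if $G$ consists of instances of a program with convex recursion.*

### 2.4 Encodings

We reserve an infinite set of non-integer constants, called *names*. An *input* is a finite set of facts whose arguments are names.

**Definition 2.** A program is *order-free* if it contains no names and all its comparisons use $=$ or $\neq$. Its aggregates may use any relation.

Let $\mathbb A$ be a finite relational structure. An input over its predicates is *solvable* if some map from names to elements of $\mathbb A$ makes all its facts true. Deciding this is the problem $\mathrm{CSP}(\mathbb A)$. A triangle gives 3-colorability. For a prime $p$, the structure $\mathbb L_p$ on $\mathbb Z_p$ has a relation $\mathit{lin}_{\alpha,\beta}$ for each equation $\alpha_1y_1+\alpha_2y_2+\alpha_3y_3=\beta$.

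**Definition 3.** An *encoding* of $\mathrm{CSP}(\mathbb A)$ is a program $P$ without names and with convex recursion such that, for each input $D$ over the predicates of $\mathbb A$, the program $P\cup D$ has a stable model iff $D$ is solvable.

The *cost* of an unsolvable input is the least value of $|G|$ plus the length of a refutation of $(G,J)$, over all terminating runs of the grounding algorithm. It is infinite if no run terminates. We write $\mathrm{cost}_P(n)$ for the largest cost of an unsolvable input with at most $n$ names.

The structure $\mathbb A$ has *bounded width* if a Datalog program derives an atom $\mathit{no}$ from exactly the unsolvable inputs. Neither the triangle nor $\mathbb L_p$ has bounded width (Feder and Vardi 1998).

A *pp-power* of $\mathbb A$ is a structure on the $\kappa$-tuples over $\mathbb A$, for some $\kappa$, whose relations are defined in $\mathbb A$ by existentially quantified conjunctions of atoms and equalities. We use the bounded width theorem in the following form; see Barto et al. (2017, 2018).

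**Theorem 3** (Barto and Kozik 2014). *Let $\mathbb A$ be a finite structure that does not have bounded width.*

*Then, there are a prime $p$ and a pp-power of $\mathbb A$ that has homomorphisms to and from $\mathbb L_p$.*

## 3 Twin inputs

Fix a prime $p$. There is a constant $\varepsilon>0$ with the following property. For every large even $m$, some connected cubic graph $\Gamma=(V,E)$ on $m$ vertices retains a component with more than $m/2$ vertices whenever a set $Q$ of at most $\varepsilon m$ vertices is deleted. We call it the *large component* of $\Gamma-Q$. To see this, take cubic graphs with edge expansion at least a constant $\eta>0$ (Bollobás 1988). If $\Gamma-Q$ has no large component, then $\eta(m-|Q|)\le3|Q|$.

We orient $\Gamma$ arbitrarily and fix a vertex $u_0$. For $\ell\ge3$, the graph $\hat\Gamma$ has the *sites* $V\times\{1,\dots,\ell\}$ as vertices. For each edge $(u,v)$ of $\Gamma$, it has an edge from every site over $u$ to every site over $v$. Its *root* is $o=(u_0,1)$. An edge is *at* a set of vertices if it has an end in that set.

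For a function $\gamma$ from the edges of either graph to $\mathbb Z_p$, the *boundary* $\partial\gamma$ gives the outflow minus the inflow at each vertex. Its values sum to zero. Conversely, on a connected graph, every function with sum zero is a boundary. We write $1_v$ for the indicator function of $v$. A *shift* is a function from the edges of $\hat\Gamma$ to $\mathbb Z_p$.

For $b\in\{0,1\}$, *system $b$* expresses $\partial\gamma=b\cdot1_o$ by short equations. It has an unknown $y_e$ for each edge $e$ of $\hat\Gamma$. For each site $\sigma$ with incident edges $e_1,\dots,e_{3\ell}$, it has unknowns $y_{\sigma,0},\dots,y_{\sigma,3\ell}$ and the equations

$$y_{\sigma,0}=0,\qquad y_{\sigma,j}-y_{\sigma,j-1}\mp y_{e_j}=0\quad(1\le j\le3\ell),\qquad y_{\sigma,3\ell}=b\cdot1_o(\sigma).$$

The upper sign applies to outgoing edges. Unary equations are made ternary by repeating their unknown with coefficient $0$. The *home* of $y_{\sigma,j}$ is $\sigma$, and that of $y_e$ is the tail of $e$.

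A shift $\gamma$ gives each unknown $y$ a value $\gamma(y)$, namely the edge value or the signed partial sum. This value depends only on the edges at the home of $y$.

**Definition 4.** For each unknown $y$, we use the names $(y,i,j)$ with $i\in\mathbb Z_p$ and $j\in\{0,1\}$. For each equation $\sum_\nu\alpha_\nu y_\nu=\beta$ of system $b$ and all names $n_\nu=(y_\nu,i_\nu,j_\nu)$, the input $D_b$ contains the fact

$$\mathit{lin}_{\alpha,\;\beta-\sum_\nu\alpha_\nu i_\nu}(n_1,n_2,n_3).$$

The name $(y,i,j)$ stands for $y-i$. There are $O(m\ell^2)$ names and facts.

We use two kinds of permutations of these names. A shift $\gamma$ maps $(y,i,j)$ to $(y,i+\gamma(y),j)$. The *swap* of an unknown $y$ exchanges $(y,i,0)$ and $(y,i,1)$ for all $i$. Both extend to *expressions*, by which we mean terms, tuples, instances, propositions, and entries.

The *support* $\mathrm{supp}(e)$ of an expression $e$ is the set of homes of the unknowns whose names occur in $e$. Shifts preserve supports, and $\gamma e$ depends only on the values of $\gamma$ on the edges at $\mathrm{supp}(e)$. A set of expressions is *$k$-narrow* if each member has a support of size at most $k$.

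**Definition 5.** A shift $\gamma$ *fits* a set $S$ of sites if $\partial\gamma$ agrees with $1_o$ on $S$. Finite sets $X_0$ and $X_1$ of expressions are *twins* if

$$e\in X_0\iff\gamma e\in X_1$$

for every expression $e$ and every shift $\gamma$ that fits $\mathrm{supp}(e)$.

**Example 1.** Let $p=2$ and $y=y_{o,3\ell}$. Input $D_0$ requires the value $0$ for $(y,0,j)$ and the value $1$ for $(y,1,j)$. Input $D_1$ requires the opposite, and this is their only difference. A shift that fits $\{o\}$ exchanges these names and so removes the difference at the root. No shift fits all sites, so the difference reappears elsewhere.

**Proposition 4.** *Let $D_0$ and $D_1$ be as in Definition 4.*

*Then, they are $2$-narrow twins and invariant under swaps. Over $\mathbb L_p$, input $D_0$ is solvable and $D_1$ is not.*

We often have to adjust a shift so that it fits more sites.

**Definition 6.** An *atlas of order $K$* assigns to each set $S$ of at most $K$ sites a nonempty set $\Lambda(S)$ of shifts that fit $S$. For $S\subseteq S'$, we require that $\Lambda(S')\subseteq\Lambda(S)$ and that each $\gamma\in\Lambda(S)$ agrees with some $\gamma'\in\Lambda(S')$ on the edges at $S$. We say that $\gamma'$ *extends* $\gamma$ from $S$ to $S'$.

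**Lemma 5.** *Let $K<\ell$.*

*Then, assigning to each set all shifts that fit it gives an atlas of order $K$.*

## 4 Grounding twins

In this section and the next, $P$ is an order-free program whose rules have length at most $\rho$, and $k$ is a positive integer.

By safety, each name in an instance of $P$ occurs in its positive body. Likewise, each name in an element instance $t:c$ of $a$ occurs in $a$ or in $c$. Hence, if the positive body and $c$ are $k$-narrow, the instance and $t:c$ together have a support of size at most $\rho k$.

An aggregate can range over tuples from all of $\hat\Gamma$, so no single shift is suitable for all its tuples. We use a different shift for each support.

**Lemma 6.** *Let $\Lambda$ be an atlas of order $K\ge\rho k$, let $a$ be an aggregate in an instance of $P$ with a $k$-narrow positive body, and let $\gamma\in\Lambda(\mathrm{supp}(a))$. For each $S\supseteq\mathrm{supp}(a)$ with $|S|\le K$, fix an extension of $\gamma$ to $S$. For each tuple $t$ with $|\mathrm{supp}(\langle a,t\rangle)|\le K$, let $\gamma_t$ be the extension fixed for this support, and put $\theta(t)=\gamma_tt$.*

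*Then,*

- *(a) $\theta$ permutes these tuples, and a finite set $W$ of them justifies $a$ iff $\theta(W)$ justifies $\gamma a$, and*
- *(b) $\theta(\mathrm{Tup}(a,X_0))=\mathrm{Tup}(\gamma a,X_1)$ for all $k$-narrow twin sets $X_0,X_1$ of atoms.*

The same permutation serves for the certain and for the possible atoms. It therefore preserves test (1).

**Proposition 7.** *Let $\rho k<\ell$, and let $X_0,X_1$ and $Y_0,Y_1$ be two pairs of $k$-narrow twin sets of atoms.*

*Then, $\mathrm{Inst}^{X_0,Y_0}(P)$ and $\mathrm{Inst}^{X_1,Y_1}(P)$ are $\rho k$-narrow twins, and so are their sets of heads.*

Two groundings $(G_0,J_0)$ and $(G_1,J_1)$ consisting of facts and instances of $P$ are *twin groundings of width $k$* if $G_0,G_1$ are twins and $J_0,J_1$ are $k$-narrow twins.

**Theorem 8.** *Let $\rho k<\ell$, and let $D_0',D_1'$ be $k$-narrow twin sets of facts. Suppose that grounding $P\cup D_1'$ terminates with a $k$-narrow set of possible atoms.*

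*Then, grounding $P\cup D_0'$ along the same sequence terminates, and the two outputs are twin groundings of width $k$.*

For function-free programs, the arities of the predicates bound $k$. With function symbols, one atom can hold many names. The swaps make this expensive.

**Proposition 9.** *Let $D'$ be a finite set of facts that is invariant under swaps. Suppose that grounding $P\cup D'$ yields $(G,J)$ with $|G|\le2^k$.*

*Then, $J$ is $k$-narrow.*

## 5 Solving twins

We now fix twin groundings $(G_0,J_0)$ and $(G_1,J_1)$ of width $k$, a stable model $M$ of $G_0$, and an integer $K\ge2\rho k$. All nogoods are over the propositions of $(G_1,J_1)$. Each such proposition has a support of size at most $\rho k$.

### 5.1 Local truth

An entry $e$ *holds under* a shift $\gamma$ if $\gamma^{-1}e$ is true in $M$. Otherwise, it *fails under* $\gamma$. Which case applies depends only on the edges at $\mathrm{supp}(e)$.

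Aggregate and loop nogoods can mention all sites. Nevertheless, they cannot contradict what an atlas reads off from $M$.

**Proposition 10.** *Let $\Lambda$ be an atlas of order $K$ and $N$ be an initial nogood.*

*Then, some entry $e\in N$ fails under some shift in $\Lambda(\mathrm{supp}(e))$.*

### 5.2 Positions

Next, we choose a copy of $\Gamma$ inside $\hat\Gamma$ and fix the values of all other edges.

A *frame* consists of a map $\lambda:V\to\{1,\dots,\ell\}$ with $\lambda(u_0)=1$ and a shift $x$ with $\partial x=0$. The sites $(u,\lambda(u))$ and the edges between them are *live*. For $z:E\to\mathbb Z_p$, the shift $\gamma_z$ results from $x$ by adding $z(e)$ on the live edge over each $e$. Thus, $\partial\gamma_z$ equals $\partial z(u)$ at the live site over $u$ and vanishes at all sites that are not live.

A set $Q\subseteq V$ *settles* all edges of $\hat\Gamma$ that are not live, as well as the live edges over the edges at $Q$.

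**Definition 7.** A *position* of size $|Q|$ is a pair $(Q,z)$ with $Q\subseteq V$, $|Q|\le\varepsilon m$, and $\partial z=1_{u_0}-1_v$ for some $v$ in the large component of $\Gamma-Q$. A position $(Q',z')$ *extends* it if $Q\subseteq Q'$ and $z'$ agrees with $z$ on the edges at $Q$.

A *pattern* of a nogood $N$ is a pair $(S,\tau)$ obtained from an entry $e\in N$. Here, $S=\mathrm{supp}(e)$, and $\tau$ is the restriction to the edges at $S$ of a shift that fits $S$ and under which $e$ fails.

A position $(Q,z)$ *forces* $N$ if each pattern of $N$ differs from $\gamma_z$ on some edge settled by $Q$.

Forcing is preserved when a position is extended.

**Lemma 11.** *Let $(Q,z)$ be a position in any frame.*

*Then,*

- *(a) $(Q',z)$ is a position for each $Q'\subseteq Q$,*
- *(b) $(Q,z)$ has an extension $(Q',z')$ for each $Q'\supseteq Q$ with $|Q'|\le\varepsilon m$, and*
- *(c) $(Q,z)$ forces no initial nogood if $|Q|+K\le\varepsilon m$.*

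### 5.3 Refutations

We want to walk through a refutation backward, always holding a position that forces the current nogood. Each resolution step enlarges the position. The next lemma lets us shrink it again. We put $C=2(4p^3)^{20/\varepsilon}$.

**Lemma 12.** *Let $\varepsilon m\ge20$ and $\ell\ge CK$, and let $N$ be a $K$-narrow nogood.*

*Then, a uniformly random frame has the following property with probability at least $1-2^{-m}$: if a position of size at most $3\varepsilon m/4$ forces $N$, then so does a position of size at most $\varepsilon m/4$.*

Neither the size of $N$ nor the number of propositions enters this bound. This is why auxiliary predicates do not help.

**Theorem 13.** *Let $P$ be order-free with rules of length at most $\rho$. Let $(G_0,J_0)$ and $(G_1,J_1)$ be twin groundings of width $k$ such that $G_0$ has a stable model. Suppose that $\varepsilon m\ge20$, $2\rho k\le K\le\varepsilon m/2$, and $\ell\ge CK$.*

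*Then, every refutation of $(G_1,J_1)$ has at least $2^m$ nogoods.*

## 6 Dichotomy

Theorem 3 carries the twins over to every problem of unbounded width.

**Proposition 14.** *Let $\mathbb A$ be a finite structure that does not have bounded width, and let $p$ be as in Theorem 3.*

*Then, for all sufficiently large $\ell$, with a threshold depending only on $\mathbb A$, there are twin sets $D_0',D_1'$ of facts over the predicates of $\mathbb A$ such that*

- *(a) both are invariant under swaps,*
- *(b) they have $O(m\ell^2)$ argument terms, each a fresh function symbol applied to at most three names, and*
- *(c) with these terms read as new names, $D_0'$ is solvable and $D_1'$ is not.*

We can now state the dichotomy. By Definition 3, encodings have convex recursion, and cost refers to the algorithm of Section 2.2 and the calculus of Section 2.3.

**Theorem 15** (Main result). *Let $\mathbb A$ be a finite relational structure.*

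*(a) If $\mathbb A$ has bounded width, then $\mathrm{CSP}(\mathbb A)$ has a function-free, order-free encoding of polynomial cost. With this encoding, the grounder finds an atom $\mathit{no}$ to be certain on exactly the unsolvable inputs.*

*(b) Otherwise, every order-free encoding $P$ of $\mathrm{CSP}(\mathbb A)$ satisfies*

$$\mathrm{cost}_P(n)\ge2^{\Omega(n^{1/3})}.$$

*If $P$ is also function-free, then*

$$\mathrm{cost}_P(n)\ge2^{\Omega(n)}.$$

*Some function-free, order-free encoding has cost $2^{O(n)}$. The constants in the exponents depend on $\mathbb A$ and the encoding.*

In particular, these lower bounds hold for 3-colorability and for linear equations modulo any prime. The first bound is witnessed by one family of inputs that works against all order-free encodings.

**Example 2.** An order-free encoding of linear equations may guess a linear order on the names and then perform Gaussian elimination along it by function-free rules. Once the order is chosen, the rest is a polynomial-time computation. Still, by Theorem 15, refuting all choices takes $2^{\Omega(n)}$ steps on some inputs.

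## 7 Refinements

### 7.1 Stronger encodings and solvers

The proof tolerates several additions to the model.

**Corollary 16.** *Let $\mathbb A$ be a finite structure that does not have bounded width.*

*Then, the lower bounds of Theorem 15(b) for order-free encodings persist under each of the following changes.*

- *(a) For each bound $n$, the encoding receives a finite set of additional facts without names, such as tables for integer order and arithmetic. It need only be correct on inputs with at most $n$ names.*
- *(b) Inputs come with an arbitrary total preorder on their names whose classes have size at most $(2p)^3$, for $p$ as in Theorem 3.*
- *(c) For a fixed $j$, the solver may introduce a new proposition for any Boolean function of at most $j$ original propositions, along with its defining nogoods.*
- *(d) The encoding is function-free, and the solver draws its initial nogoods from the full instantiation over the constants of program and input. Only the refutation is charged.*

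Part (d) covers the lazy generation of these nogoods.

### 7.2 Limits of the result

By Corollary 16(b), an order with ties of bounded size does not help. An order without ties does.

**Proposition 17.** *Let $\mathrm{CSP}(\mathbb A)$ be decidable in polynomial time.*

*Then, it has a function-free encoding of polynomial cost that uses comparisons by $<$.*

For linear equations, the built-in order on constants thus reduces the cost of the best function-free encoding from $2^{\Theta(n)}$ to a polynomial. For 3-colorability, extending Theorem 15(b) to encodings with order would prove $\mathrm P\neq\mathrm{NP}$.

Our calculus has no rules for symmetry breaking or Gaussian elimination, and it does not translate large aggregates into rules with new atoms. It also lacks the minimality check needed for disjunctive programs and for non-convex recursion. We make no claim about solvers that use these techniques.

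## 8 Related work

The description of grounding in Section 2.2 is due to Kaminski and Schaub (2023), who use it to prove their algorithms correct. Proof systems for ground programs were studied by Gebser and Schaub (2013) and by Järvisalo and Oikarinen (2008). The latter show that redundant ground rules can shorten refutations exponentially. Theorem 15 limits what such rules achieve when they come from an order-free encoding.

The closest dichotomy is that of Atserias and Ochremiak (2019). They show that bounded width separates easy from exponentially hard constraint problems for resolution and bounded-depth Frege systems, and they prove related results for algebraic systems. Their propositional variables represent the values of the constraint variables in a fixed local way. Our boundary is the same, but the encoding is an arbitrary order-free program with convex recursion. In return, we do not treat their stronger proof systems.

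Grädel et al. (2019) characterize bounded-width resolution and bounded-degree polynomial calculus by fixed-point logics. This yields width and degree bounds that are invariant under first-order changes of the encoding. The width method of Ben-Sasson and Wigderson (2001) gives a useful length bound only if the squared width exceeds the number of propositional variables. An encoding with $n^2$ variables already escapes it. To our knowledge, length bounds for all order-free encodings were not known, even without aggregates and function symbols. Our question parallels that for symmetric linear programs (Yannakakis 1991; Atserias et al. 2021). Krajíček (2004) develops another model-theoretic route to lower bounds for translated first-order sentences.

Several ingredients of our proof have earlier sources. The equations are those of Tseitin (1968), which Urquhart (1987) placed on expanders. The twins follow Cai et al. (1992) and Atserias et al. (2009), and Lemma 6 is a form of Hella's (1996) bijective game. Bounding supports through orbit sizes is familiar from choiceless computation (Dawar et al. 2008). The backward walk is the usual adversary argument for resolution (Atserias and Dalmau 2008). Switching lemmas were applied to resolution with conjunctions by Segerlind et al. (2004). Random restrictions to an embedded graph appear in Pitassi et al. (2016) and Håstad (2021). Lemma 12 borrows Håstad's choice of one live vertex per block and Razborov's (1995) encoding argument. What we add is the transfer through the grounder and through aggregate and loop nogoods, together with a restriction that handles propositions of arbitrary meaning and of support up to $\Theta(m)$.

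## 9 Conclusion

An exact description of a grounder's output makes it possible to reason about all encodings of a problem at once. We have done so for order-free encodings with convex recursion and for solvers based on nogood resolution. In this setting, the finite-domain constraint problems of polynomial worst-case cost are exactly those that the grounder can decide with a Datalog program. All others have cost $2^{\Omega(n^{1/3})}$, and $2^{\Omega(n)}$ without function symbols.

We leave open whether the exponent $n^{1/3}$ can be raised to $n$, and whether similar bounds hold for solvers with cutting planes or symmetry breaking.

## Appendix A Proofs

**Proof of Proposition 2.** Let $M$ be a stable model of $G$. Then $M\subseteq J$, and the entries true in $M$ include no nogood of types (N1) to (N5).

Suppose that they include a nogood of type (N6). Then $M\setminus L\subsetneq M$, and $\mathrm{Tup}(a,M\setminus L)\subseteq\mathrm{Ext}(a)$ for each aggregate $a$. Hence $M\setminus L$ falsifies the body of each rule in the reduct with head in $L$. The other rules in the reduct have their heads in $M\setminus L$. This contradicts stability. Resolution preserves the property of having an entry that is false in $M$, so $\emptyset$ is not derivable.

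For the converse, let $G$ have no stable model. By completeness of resolution, it suffices to show that every total assignment $N$ to the propositions includes an initial nogood. Suppose that $N$ does not, and let $M$ be its set of true atoms. For an atom $h\notin J$, the set $\{\mathbf Th\}$ has type (N6), so $M\subseteq J$. By (N2) to (N4), $N$ is the assignment induced by $M$. By (N1), $M$ is a model of $G$. As $M$ is not stable, some $M'\subsetneq M$ is a model of the reduct.

Choose a lowest component of the predicate dependency graph that contains the predicate of an atom in $M\setminus M'$. Let $L$ consist of the atoms in $M\setminus M'$ with predicates in this component. Consider $r\in G$ with $H(r)\in L$ and $M\models B(r)$. Its body is false in $M'$. It is then also false in $M\setminus L$, because these two sets agree on the predicates in the body.

So either a positive body atom of $r$ is in $L$, or an aggregate $a$ of $r$ is true in $M$ and false in $M\setminus L$. In the second case, $a$ is recursive. By convexity, no subset of $\mathrm{Ext}(a)=\mathrm{Tup}(a,M\setminus L)$ justifies it. Thus $N$ has type (N6), a contradiction. ∎

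**Proof of Proposition 4.** Narrowness and invariance under swaps follow from the definition. The map $(y,i,j)\mapsto-i$ solves $D_0$. A solution of $D_1$, restricted to the names $(y,0,0)$, would solve system $1$. It would give a shift with boundary $1_o$, which is impossible because $1_o$ has sum $1$.

Consider an atom $e=\mathit{lin}_{\alpha,\beta'}(n_1,n_2,n_3)$ with $n_\nu=(y_\nu,i_\nu,j_\nu)$, and a shift $\gamma$ that fits its support. If $\sum\alpha_\nu y_\nu$ is not the left side of an equation, then $e\notin D_0$ and $\gamma e\notin D_1$.

Otherwise, let $\beta$ be the right side of this equation in system $1$. The site of the equation belongs to $\mathrm{supp}(e)$, so $\sum\alpha_\nu\gamma(y_\nu)=\beta$. Hence $\gamma e\in D_1$ iff

$$\beta'=\beta-\sum\alpha_\nu\bigl(i_\nu+\gamma(y_\nu)\bigr)=-\sum\alpha_\nu i_\nu,$$

which is the condition for $e\in D_0$. ∎

**Proof of Lemma 5.** Let $\gamma$ fit $S$, where $S\subseteq S'$ and $|S'|<\ell$. Each vertex of $\Gamma$ keeps a site in $\hat\Gamma-S$, so this graph is connected. Prescribe the values $1_o-\partial\gamma$ on $S'\setminus S$, balance their sum at a site outside $S'$, and prescribe $0$ elsewhere. Some function on the edges of $\hat\Gamma-S$ has this boundary. Adding it to $\gamma$ gives the required extension. Nonemptiness follows by taking $S=\emptyset$, and the required inclusion is immediate. ∎

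The remaining proofs use the following consequence of order-freeness. A permutation $\psi$ of names maps instances of $P$ to instances of $P$ and element instances of $a$ to those of $\psi a$. It preserves the truth of comparisons and the weights of tuples. It also preserves the outcome of comparing an integer with an aggregate bound.

**Proof of Lemma 6.** The tuples $t$ with a given value of $\mathrm{supp}(\langle a,t\rangle)$ are permuted by a single shift. So $\theta$ is a permutation that preserves weights, which gives (a).

For (b), let $t:c$ be an element instance of $a$ with $c\subseteq X_0$. The set $S=\mathrm{supp}(a)\cup\mathrm{supp}(c)$ includes $\mathrm{supp}(t)$ and has size at most $\rho k$. Let $\gamma'$ extend $\gamma_t$ to $S$. Then $\theta(t):\gamma'c$ is an element instance of $\gamma'a=\gamma a$. Since $X_0,X_1$ are twins, $\gamma'c\subseteq X_1$.

Conversely, let $t':c'$ be an element instance of $\gamma a$ with $c'\subseteq X_1$. The same bound on supports shows that $t=\theta^{-1}(t')$ is defined. Let $\gamma'$ extend $\gamma_t$ to $\mathrm{supp}(a)\cup\mathrm{supp}(c')$. Then $t:\gamma'^{-1}c'$ is an element instance of $a$ whose condition lies in $X_0$. ∎

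**Proof of Proposition 7.** Both sets of instances are finite and $\rho k$-narrow by safety. We use the atlas of order $\rho k$ from Lemma 5.

Let $r$ be an instance of $P$, and let $\gamma$ fit $\mathrm{supp}(r)$. Then $\gamma$ fits the support of each literal in $r$. So $r$ meets the requirements on literals and comparisons for $(X_0,Y_0)$ iff $\gamma r$ meets them for $(X_1,Y_1)$.

If they are met, Lemma 6 applies to each aggregate $a$ of $r$. The permutation $\theta$ maps $\mathrm{Tup}(a,X_0)$ onto $\mathrm{Tup}(\gamma a,X_1)$ and $\mathrm{Tup}(a,Y_0)$ onto $\mathrm{Tup}(\gamma a,Y_1)$, and it preserves justification. Hence (1) holds on one side iff it holds on the other. The two sets of instances are therefore twins.

Now let $\gamma$ fit the support of an atom $h$. If $h$ is the head of an instance $r$ in the first set, extend $\gamma$ to $\mathrm{supp}(r)$. The image of $r$ is in the second set and has head $\gamma h$. If $\gamma h$ is the head of an instance in the second set, extend $\gamma$ to the support of that instance and take its preimage. ∎

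**Proof of Theorem 8.** By Lemma 5, every set of fewer than $\ell$ sites has a fitting shift. So two $(\ell-1)$-narrow twins determine each other, and one is $k$-narrow iff the other is. Moreover, unions of twins are twins.

We run the algorithm on both sets of facts in lockstep. We claim that the current values of $I$ are $k$-narrow twins, and likewise those of $J$. This holds at the start. After an update, the new values are $\rho k$-narrow twins by Proposition 7. In the run on $D_1'$, the new value is included in the final set of possible atoms by Theorem 1. It is thus $k$-narrow, and so is its twin.

Since these twins determine each other, an update changes nothing in one run iff it changes nothing in the other. Hence the runs leave each loop together, and both terminate. By Proposition 7, the instances added in each Step 3 are twins. ∎

**Proof of Proposition 9.** Each step of the algorithm commutes with permutations of names, so $J$ is invariant under swaps. An atom with a support of size greater than $k$ contains names of $k+1$ different unknowns. The $2^{k+1}$ products of their swaps map it to different atoms. Since $|J|\le|G|\le2^k$, there is no such atom in $J$. ∎

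**Proof of Proposition 10.** Suppose that each $e\in N$ holds under all shifts in $\Lambda(\mathrm{supp}(e))$. Then it also holds under all shifts in $\Lambda(S)$ for $S\supseteq\mathrm{supp}(e)$. Recall that $M\subseteq J_0$. We derive a contradiction for each type of nogood.

*Type (N1).* Choose $\gamma\in\Lambda(\mathrm{supp}(r))$. Then $M$ violates $\gamma^{-1}r\in G_0$.

*Type (N2) and the second form of (N3).* The supports of all entries lie in one set $S$ of size at most $\rho k$. For $\gamma\in\Lambda(S)$, all entries of $\gamma^{-1}N$ are true in $M$. This contradicts the definition of truth for conjunctions and for pairs.

*The first form of (N3).* Choose $\gamma\in\Lambda(\mathrm{supp}(\langle a,t\rangle))$. Since $\mathbf T\langle a,t\rangle$ holds under $\gamma$, the aggregate $\gamma^{-1}a$ has an element instance $\gamma^{-1}t:c$ with $c\subseteq M$. Let $\gamma'$ extend $\gamma$ to $\mathrm{supp}(a)\cup\mathrm{supp}(c)$. Then $\gamma'c\subseteq J_1$ is one of the conditions $c_i$, and $\mathbf Fc_i$ fails under $\gamma'$.

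*Type (N4).* Choose $\gamma\in\Lambda(\mathrm{supp}(a))$ and apply Lemma 6 to $a_0=\gamma^{-1}a$. Let $W=\theta(\mathrm{Tup}(a_0,M))$. This is a subset of $\theta(\mathrm{Tup}(a_0,J_0))=\mathrm{Tup}(a,J_1)$. For $t\in\mathrm{Tup}(a_0,J_0)$, the entry $\mathbf T\langle a,\theta(t)\rangle$ holds under $\gamma_t$ iff $\theta(t)\in W$. Hence $W_1\subseteq W\subseteq W_2$. Moreover, $W$ justifies $a$ iff $M$ satisfies $a_0$. So the entry for $a$ fails under $\gamma$.

*Type (N5).* Choose $\gamma\in\Lambda(\mathrm{supp}(a)\cup\mathrm{supp}(a'))$. Let $t:c$ be an element instance of $\gamma^{-1}a$ with $c\subseteq M$. Extend $\gamma$ by the sites in $\mathrm{supp}(c)$, which gives at most $2\rho k$ sites in total. The extension maps $t:c$ to an element instance of $a$ with condition in $J_1$, and hence to one of $a'$. So $t:c$ is an element instance of $\gamma^{-1}a'$. By symmetry, $\gamma^{-1}a$ and $\gamma^{-1}a'$ have the same tuples in $M$, and thus the same truth value.

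*Type (N6).* Let

$$L_0=\{\gamma^{-1}h'\mid h'\in L,\ \gamma\in\Lambda(\mathrm{supp}(h'))\}\qquad\text{and}\qquad M'=M\setminus L_0.$$

Since $\mathbf Th\in N$, we have $M'\subsetneq M$. By stability, some $r_0\in G_0$ has its body true in both $M$ and $M'$ and its head in $L_0$. Extend a shift witnessing $H(r_0)\in L_0$ to $\gamma\in\Lambda(\mathrm{supp}(r_0))$. Then $r=\gamma r_0$ is in $G_1$ and has its head in $L$.

The entry $\mathbf FB(r)$ fails under $\gamma$, so it is not in $N$. No positive body atom of $r$ is in $L$, because its preimage would be in both $L_0$ and $M'$. Hence $r$ has an aggregate $a=\gamma a_0$ that no subset of $\mathrm{Ext}(a)$ justifies.

Apply Lemma 6 to $a_0$ and $\gamma$. Let $t:c$ be an element instance of $a_0$ with $c\subseteq M'$, and let $\gamma'$ extend $\gamma_t$ to $\mathrm{supp}(a_0)\cup\mathrm{supp}(c)$. Then $\theta(t):\gamma'c$ is an element instance of $a$. We have $\gamma'c\subseteq J_1\setminus L$ because $c\subseteq J_0\setminus L_0$. The entries $\mathbf F\gamma'c$ and $\mathbf F\langle a,\theta(t)\rangle$ fail under $\gamma'$, so they are not in $N$.

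Therefore $\theta(\mathrm{Tup}(a_0,M'))\subseteq\mathrm{Ext}(a)$. This set justifies $a$ because $M'$ satisfies $a_0$, a contradiction. ∎

**Proof of Lemma 11.** If $Q_1\subseteq Q_2$ and $|Q_2|\le\varepsilon m$, then the large component of $\Gamma-Q_2$ lies in that of $\Gamma-Q_1$. This gives (a).

For (b), let $\partial z=1_{u_0}-1_v$ with $v$ in the large component of $\Gamma-Q$. Choose $v'$ in the large component of $\Gamma-Q'$. Add to $z$ one unit of flow along a path from $v$ to $v'$ in $\Gamma-Q$.

For (c), let $S$ be a set of at most $K$ sites and $V_S$ be its projection to $V$. Define

$$\Lambda(S)=\{\gamma_{z'}\mid(Q\cup V_S,z')\text{ is a position extending }(Q,z)\}.$$

Each such shift fits all sites except one live site over a vertex outside $V_S$. By (a) and (b), $\Lambda$ is an atlas of order $K$. All its shifts agree with $\gamma_z$ on the edges settled by $Q$. By Proposition 10, each initial nogood thus has a pattern that agrees with $\gamma_z$ on all its edges settled by $Q$. ∎

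**Proof of Lemma 12.** Fix an order on the patterns of $N$ and an order on the sites. Neither depends on the frame. Let $d=\varepsilon m/20$.

*Scans.* Given a frame and any $z:E\to\mathbb Z_p$, the *scan* of $z$ starts with $R_0=\{u_0\}$. Stage $i$ takes the first pattern $(S_i,\tau_i)$ that agrees with $\gamma_z$ on all its edges settled by $R_{i-1}$. It then sets

$$U_i=\{u\in V\setminus R_{i-1}\mid(u,\lambda(u))\in S_i\}.$$

The scan stops if there is no such pattern or if $U_i=\emptyset$. Otherwise, $R_i$ consists of $R_{i-1}$, the set $U_i$, and the neighbors of $U_i$.

The sets $U_i$ are disjoint, and no edge joins two different ones. Every edge of $\tau_i$ that $R_{i-1}$ does not settle is the live edge over an edge at $U_i$. The first $i$ stages depend on $z$ only through the edges at $R_{i-1}$.

We call the frame *bad* if the union $U$ of the sets $U_i$ has size at least $d$ in the scan of some $z$.

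*Encoding a bad frame.* Take such a scan. Define $z^*$ on the edges at each $U_i$ so that $\gamma_{z^*}$ agrees with $\tau_i$ on the live edges over them. On all other edges, let $z^*=z$.

Consider $u\in U_i$. The shift $\gamma_{z^*}$ agrees with $\tau_i$ on all edges at the live site over $u$. For live edges this holds by definition, and for the others because they are settled. Since $\tau_i$ fits this site and $u\neq u_0$, we obtain

$$\partial z^*(u)=0\quad\text{for all }u\in U.\tag{2}$$

Let $z^i$ agree with $z$ on the edges at $U_1\cup\dots\cup U_{i-1}$ and with $z^*$ elsewhere. In particular, $z^1=z^*$. We claim that

$$(S_i,\tau_i)\text{ is the first pattern that agrees with }\gamma_{z^i}\text{ on all its edges.}\tag{3}$$

Suppose that an edge is at both $R_{i-1}$ and $U_j$ for some $j\ge i$. Its live edge is settled at stage $j$, so $\tau_j$ agrees with $\gamma_z$ there. Hence $z^*$ and $z$ agree on it. It follows that $z^i$ agrees with $z$ on all edges at $R_{i-1}$.

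Consequently, all earlier patterns differ from $\gamma_{z^i}$, while $\tau_i$ agrees with $\gamma_{z^i}$ on the edges settled by $R_{i-1}$. The other edges of $\tau_i$ lie over edges at $U_i$, where $z^i=z^*$. This proves (3).

For each stage in turn, list the ranks within $S_i$ of the live sites over $U_i$, and mark the last item of the stage. This gives a word of length $|U|$ over $2K$ letters.

We can recover $\lambda|_U$ from this word, the triple $(U,z,z^*)$, the values of $\lambda$ outside $U$, and the shift $\gamma_{z^*}$. Indeed, suppose that $\gamma_{z^i}$ is known. Then (3) identifies $S_i$, and the word identifies $U_i$ and $\lambda|_{U_i}$. Each neighbor of $U_i$ lies in $U_i$ or outside $U$, so the live edges over the edges at $U_i$ are now known. Adding $z-z^*$ on them gives $\gamma_{z^{i+1}}$.

*Bad frames are rare.* Fix a triple $(U,z,z^*)$ with $u_0\notin U$ and $|U|\ge d$ that satisfies (2). Condition on the values of $\lambda$ outside $U$.

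For each value of $\lambda|_U$, the shift $\gamma_{z^*}$ is uniformly distributed among the shifts with a certain boundary, since $x$ is uniform among those with boundary $0$. By (2), this boundary does not depend on $\lambda|_U$. Hence $\gamma_{z^*}$ and $\lambda|_U$ are independent.

Given $\gamma_{z^*}$, the recovery procedure returns at most $(2K)^{|U|}$ of the $\ell^{|U|}$ possible values of $\lambda|_U$. So the frame is bad with this triple with probability at most

$$(2K/\ell)^{|U|}\le(2/C)^d=(4p^3)^{-m}.$$

As $|E|=3m/2$, there are at most $(2p^3)^m$ triples. The frame is therefore bad with probability at most $2^{-m}$.

*Shrinking.* Suppose that the frame is not bad. Then every set $R_i$ in every scan has size at most $1+4d\le\varepsilon m/4$.

Let $(Q,z)$ force $N$, where $|Q|\le3\varepsilon m/4$. We build successive extensions $(Q\cup R_i,z_i)$ of this position such that $R_0,\dots,R_i$ are the first sets in the scan of $z_i$. Lemma 11(b) provides $z_0$.

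Given $z_{i-1}$, the pair $(R_{i-1},z_{i-1})$ is a position by Lemma 11(a). If it forces $N$, we are done. Otherwise, stage $i$ of the scan of $z_{i-1}$ finds a pattern. If $U_i$ were empty, this pattern would agree with $\gamma_{z_{i-1}}$ on all its edges. That is impossible because $(Q\cup R_{i-1},z_{i-1})$ forces $N$.

So $R_i$ is defined, and Lemma 11(b) gives an extension $(Q\cup R_i,z_i)$. As $z_i$ agrees with $z_{i-1}$ on the edges at $R_{i-1}$, their scans share the first $i$ stages. The sets $R_i$ grow strictly, so the construction ends with the required position. ∎

**Proof of Theorem 13.** Suppose that a refutation has fewer than $2^m$ nogoods. By the union bound, some frame has the property of Lemma 12 for all of them. Call a nogood *reached* if a position of size at most $\varepsilon m/4$ forces it. The empty nogood is reached, by the position $(\emptyset,0)$.

Let $N$ be the first reached nogood in the refutation, and let $(Q,z)$ be such a position for it. By Lemma 11(c), $N$ is not initial. So $N=(N_1\setminus\{\mathbf Tq\})\cup(N_2\setminus\{\mathbf Fq\})$ for earlier nogoods $N_1$ and $N_2$.

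Extend the position to $(Q',z')$ by adding the projection of $\mathrm{supp}(q)$ to $Q$. Then $|Q'|\le\varepsilon m/4+K\le3\varepsilon m/4$, and $Q'$ settles all edges at $\mathrm{supp}(q)$. One of $\mathbf Tq$ and $\mathbf Fq$ holds under $\gamma_{z'}$. Every pattern of that entry differs from $\gamma_{z'}$ on a settled edge.

Hence $(Q',z')$ forces $N_1$ or $N_2$. By the choice of the frame, that nogood is reached. This contradicts the choice of $N$. ∎

**Proof of Proposition 14.** Take the pp-power from Theorem 3. Each of its relations $\mathit{lin}_{\alpha,\beta}$ is defined by a conjunction with free variables $x_{\nu,i}$, for $\nu\le3$ and $i\le\kappa$, and existentially quantified variables $w_i$. We keep the predicates $\mathit{lin}_{\alpha,\beta}$ and a new predicate $\mathit{eq}$ distinct from those of $\mathbb A$.

We define a program $P_{\mathrm{red}}$. For each conjunct, it has a rule with body $\mathit{lin}_{\alpha,\beta}(X_1,X_2,X_3)$. The head is the conjunct with $x_{\nu,i}$ replaced by $g_i(X_\nu)$, with $w_i$ replaced by $g_{\alpha,\beta,i}(X_1,X_2,X_3)$, and with equality replaced by $\mathit{eq}$. All these function symbols are fresh. The program also has the rule $\mathit{eq}(Y,X)\leftarrow\mathit{eq}(X,Y)$ and, for each argument position of each predicate $\mathit{rel}$ of $\mathbb A$, the rule

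$$\mathit{rel}(\dots,Y,\dots)\leftarrow\mathit{rel}(\dots,X,\dots)\wedge\mathit{eq}(X,Y).$$

This program is positive and order-free. Grounding it with $D_b$ terminates, and the possible atoms form its least model. The number of names in each atom is bounded in terms of $\mathbb A$.

Let $D_b'$ be the part of this model over the predicates of $\mathbb A$. For large $\ell$, Theorem 8 shows that $D_0'$ and $D_1'$ are twins. Property (a) holds because grounding commutes with swaps, and (b) holds by construction.

For (c), note that $D_b$ is solvable over $\mathbb L_p$ iff it is solvable over the pp-power. This in turn holds iff the atoms obtained from the conjuncts have a solution in $\mathbb A$ with $\mathit{eq}$ read as equality. Such a solution satisfies all of $D_b'$.

Conversely, take a solution of $D_b'$, extended arbitrarily to the terms that do not occur in it. Choose a representative in each connected component of $\mathit{eq}$, and give each term the value of its representative. The set $D_b'$ is closed under replacing terms by their representatives. So the new map satisfies $D_b'$ and all equalities. Now (c) follows from Proposition 4. ∎

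**Proof of Theorem 15.** *Part (a).* Take a Datalog program that derives $\mathit{no}$ from exactly the unsolvable inputs. Make it safe, if necessary, with a predicate collecting the names of the input. Add the rule $\mathit{fail}\leftarrow\mathit{no}\wedge\neg\mathit{fail}$. The grounder computes the least model of the Datalog part as its certain atoms in polynomial time.

On an unsolvable input, (N1) and (N2) yield $\{\mathbf Fh\}$ for each atom $h$ of this model, in the order of derivation. From $\{\mathbf F\mathit{no}\}$, they then yield $\{\mathbf F\mathit{fail}\}$. Also, (N2) and (N6) with $L=\{\mathit{fail}\}$ yield $\{\mathbf T\mathit{fail}\}$. This gives a refutation of polynomial length.

*Part (b).* Take $D_0'$ and $D_1'$ from Proposition 14. Their argument terms use only symbols that do not occur in $P$. So $P$ can neither build nor decompose these terms. Replacing them injectively by new names therefore changes the runs of the grounder, their outputs, and the refutations only by this renaming. We may thus treat $D_0'$ and $D_1'$ as inputs with $O(m\ell^2)$ names. Let $\rho$ bound the length of the rules in $P$.

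For the first bound, let $m$ be large and even, and put

$$K=\lfloor\varepsilon m/2\rfloor,\qquad\ell=\lceil CK\rceil,\qquad k=\lfloor K/(2\rho)\rfloor.$$

The inputs are then $k$-narrow and have $O(m^3)$ names. Consider any terminating run on $D_1'$, with output $(G_1,J_1)$. If $|G_1|>2^k$, it contributes cost $2^{\Omega(m)}$.

Otherwise, $J_1$ is $k$-narrow by Proposition 9. Theorem 8 provides a twin grounding $(G_0,J_0)$. Since $D_0'$ is solvable, $G_0$ has a stable model by Theorem 1. By Theorem 13, every refutation of $(G_1,J_1)$ has length at least $2^m$. Choosing $m=\Theta(n^{1/3})$ proves the bound.

For function-free $P$, let $k$ be three times the largest arity of a predicate in $P$ or $\mathbb A$. All inputs and sets of possible atoms are then $k$-narrow. Put $K=2\rho k$, and let $\ell\ge CK$ be a constant large enough for Proposition 14. The inputs have $O(m)$ names. For large $m$, Theorems 1, 8, and 13 again give the bound $2^m$.

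For the upper bound, generalize the encoding from the introduction. It guesses one element of $\mathbb A$ per name and has one constraint for each tuple outside a relation of $\mathbb A$. Its grounding has polynomial size and $O(n)$ atoms besides the input facts. Each assignment to these atoms extends by (N1) and (N2) to the facts and bodies. By the proof of Proposition 2, the result includes an initial nogood if the input is unsolvable. Distinguishing all cases gives a refutation of length $2^{O(n)}$. ∎

**Proof of Corollary 16.** For (a), facts without names change neither $\rho$ nor the bounds on supports. The proof of Theorem 15(b) does not depend on the number of rules in $P$.

For (b), consider the orbits of argument terms under the group generated by shifts and swaps. Each has at most $(2p)^3$ members. Order the orbits linearly. Add to $D_b'$ a fact $\mathit{le}(s,s')$ whenever $s$ and $s'$ are argument terms of $D_b'$ and the orbit of $s$ is at most that of $s'$. The two sets of argument terms are twins, by Proposition 7 applied to rules that project facts to their arguments. Shifts and swaps preserve orbits, so the enlarged sets of facts are still twins and invariant under swaps.

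For (c), choose the parameters with $K\ge2j\rho k$. Give each new proposition the union of the supports of its arguments. Under a shift, evaluate it by applying its Boolean function to their values. A defining nogood has all its supports within one set of at most $K$ sites, and its entries cannot all hold under one shift. So Proposition 10 remains true. The rest of Section 5 applies unchanged.

For (d), let $J_b$ contain all atoms whose arguments are constants of $P$ or argument terms of $D_b'$. Let $G_b$ consist of $D_b'$ and all instances over these terms with true comparisons. Since the sets of argument terms are twins, these are twin groundings of constant width. By safety, $G_0$ has the same stable models as $P\cup D_0'$. Theorem 13 applies. ∎

**Proof of Proposition 17.** On linearly ordered inputs, stratified Datalog expresses every polynomial-time property (Abiteboul et al. 1995). Comparisons by $<$ supply a linear order on the names. Take a stratified program that derives $\mathit{no}$ from exactly the unsolvable inputs, and add $\mathit{fail}\leftarrow\mathit{no}\wedge\neg\mathit{fail}$.

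The grounding has polynomial size. On the stratified part, certain and possible atoms coincide (Kaminski and Schaub 2023). Each atom $h$ that occurs negated in this part of the output is thus outside $J$, so $\{\mathbf Th\}$ has type (N6). With these nogoods, the refutation proceeds as in the proof of Theorem 15(a). ∎
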